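# More Particles Can Hurt: The Minimax Rate for Learning McKean–Vlasov Drifts from Particle Data

Claude

*Autonomous unpublished manuscript*

## Abstract

A mean-field drift $b(x,\mu)$ is a function on a space of measures, and particle trajectories visit very little of that space. We determine how accurately it can be learned, uniformly over all states and all probability measures, from $M$ experiments with $N$ particles each. Suppose that the drift is defined on the $d$-dimensional torus, is analytic in the measure, and has spatial smoothness $s$. When $N$ grows as a power of $M$, the minimax risk over all estimators and all choices of initial conditions is

$$\max\Big\{M^{-s/d},\ \min_{k\ge1}\big(MN^{(3-k)/2}\big)^{-\frac{s}{2s+d+2/k}}\Big\}\cdot M^{o(1)}.$$

Thus the whole drift can be learned at a polynomial rate, without assuming pairwise forces or finitely many order parameters. The exponent has infinitely many phase transitions, and it first gets worse as the population grows. The rate is attained by a measure-valued neural network with at most $M^{1+o(1)}$ weights.

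## 1 Introduction

Many models of collective motion prescribe the velocity of an agent as a function $b(x,\mu)$ of its state and of the population distribution. The theory of recovering this function is well developed when $b$ is a sum of two-body forces. Least-squares estimators of radial kernels converge at nonparametric rates [2, 3]. Wang, Seroussi and Lu [4] found the minimax rate in a static model with a fixed number of particles, and raised the question of its dependence on that number. Nickl, Pavliotis and Ray [5] recovered a potential from the mean-field density and showed the value of rough initial data and short observation times. Less is known when $b$ is nonlinear in $\mu$. The estimators in [6, 7] recover such a drift along the observed flow, [8] treats a coefficient that depends on the local density, and [9] fits many-body expansions numerically.

Lyu, Yu and Schaeffer [1] proposed learning the entire map with a measure-valued neural network (MVNN), $\varphi_{\rm int}(x,\langle\varphi_{\rm emb},\mu\rangle)$; see also [10]. Their experiments show transfer to unseen initial distributions, and from 16 training particles to 16,000 test particles. Their approximation bound is exponential in general, and polynomial if $b$ depends on finitely many moments. They point out that their framework has no minimax recovery guarantee. This leaves open how much data determines the drift at populations that were never observed, and how those data should be collected.

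Operator learning suggests a suitable class of drifts. Finite smoothness in an infinite-dimensional input does not give algebraic statistical rates [11], whereas holomorphy does. For regression with independent inputs, Hoang, Wang and Zech [12] obtained the sharp mean-square exponent for holomorphic operators, together with uniform-norm bounds whose exponents do not match. Particle data pose a further difficulty. In the system

$$dX^i_t=b(X^i_t,\mu^N_t)\,dt+dB^i_t,\qquad \mu^N_t=\frac1N\sum_{i=1}^N\delta_{X^i_t},\qquad 0\le t\le1, \tag{1}$$

the input $\mu^N_t$ can be chosen only at time zero. It is then smoothed by the independent Brownian motions $B^i$ and moved by the unknown drift.

We obtain the following results.

- We determine the minimax exponent in the uniform norm for every polynomial relation between $M$ and $N$. To our knowledge, this is the first such result for a general nonlinear dependence on the measure. The lower bound allows adaptive experiments, while the upper bound uses a design fixed in advance.
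- The risk is not monotone in $N$. With a fixed total number of particle paths, many small populations are optimal. They give the classical exponent $s/(2s+d)$ for estimating a function of $x$ alone.
- Polynomially large populations initialized from Gaussian mixtures of fixed variance allow at best logarithmic uniform rates.
- Every drift in the class has a uniform $\epsilon$-approximation by an MVNN with $\epsilon^{-d/s-o(1)}$ weights.

The proofs draw on sparse Taylor expansions of holomorphic maps [13], sparse-grid counting [14], and Abel–Goncharov interpolation [15]. They also use Girsanov decoupling, as in [6, 7], and the covering argument of Yang and Barron [16]. Our statistics are modeled on Hoeffding's decomposition [17]. The information carried by first-order fluctuations is already visible in the coercivity constant of order $1/N$ in [4]. The new mechanism is that fluctuations of different orders must be read at different time scales and then combined.

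## 2 Minimax Learning of McKean–Vlasov Drifts

Let $\mathcal P$ be the set of probability measures on $\mathbb T^d=\mathbb R^d/\mathbb Z^d$. An *experiment* is one continuously observed run of (1). A *design* chooses the initial configuration of each experiment, possibly at random and using the earlier observations. Each experiment has fresh Brownian motions. The loss is

$$\|\hat b-b\|_\infty=\sup_{x\in\mathbb T^d,\ \mu\in\mathcal P}|\hat b(x,\mu)-b(x,\mu)|.$$

We write $P_t$ for the heat semigroup generated by $\Delta/2$, and identify densities with measures.

### 2.1 Analytic Measure Dependence

Fix an integer $s\ge1$. For a complex measure $\nu$, let $\|\nu\|_1$ be its total variation and set

$$\|\nu\|_{-s}=\sup\{|\langle g,\nu\rangle|:\|g\|_{C^s}\le1\}.$$

For $s=1$, the resulting distance on $\mathcal P$ is equivalent to the Wasserstein distance $W_1$. Let $\mathcal U_r$ be the set of complex measures at $\|\cdot\|_{-s}$-distance less than $r$ from $\mathcal P$.

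**Assumption 1 (Analytic Measure Dependence).** Each coordinate of $\mu\mapsto b(\cdot,\mu)$ extends to a holomorphic map $\mathcal U_r\to C^s(\mathbb T^d;\mathbb C)$ whose values have norm at most $L$.

The constants $r,L>0$ are arbitrary and fixed. We denote this class of drifts by $\mathcal A$.

**Remark 2.1.** Consider $b(x,\mu)=G\big(x,\int K(x,y)\mu(dy)\big)$ with $G$ and $K$ smooth. Suppose that $G$ is holomorphic in its second argument near the convex hull of the range of $K$. Then Assumption 1 holds for every $s$, with suitable $r$ and $L$. This includes smooth pairwise forces and the Motsch–Tadmor drift $c\,\nabla(\phi*\mu)/(\phi*\mu)$, where $\phi$ is a periodized Gaussian. In the latter example $b(\cdot,\mu)$ determines $\mu$, so $b$ does not factor through finitely many moments on $\mathcal P$.

Let $\mathcal H_r$ be the set of holomorphic functions $F:\mathcal U_r\to\mathbb C$ with $|F|\le1$. Cauchy's formula gives

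$$|D^jF(\mu)[\nu_1,\dots,\nu_j]|\le(2j/r)^j\prod_{a=1}^j\|\nu_a\|_{-s},\qquad \mu\in\mathcal U_{r/2}. \tag{2}$$

For a drift we write

$$D^jb(\mu)[\nu_0;\nu_1,\dots,\nu_j]=\int D^j_\mu b(x,\mu)[\nu_1,\dots,\nu_j]\,\nu_0(dx).$$

This satisfies (2) with an additional factor $\sqrt d\,L\|\nu_0\|_{-s}$. We differentiate drifts only in directions of mass zero, so the choice of extension is immaterial.

The first step is that polynomially many training measures control an analytic functional on all of $\mathcal P$.

**Proposition 2.2 (Norming Sets of Measures).** *For every $r,\eta>0$ there are a constant $C$ and sets $\mathcal Z_m\subset\mathcal P$, $m\ge0$, with $|\mathcal Z_m|\le C2^{(d+\eta)m}$, such that*

$$\sup_{\mathcal P}|F|\le C2^{\eta m}\Big(\max_{\mathcal Z_m}|F|+2^{-sm}\Big)\qquad\text{for all }F\in\mathcal H_r.$$

Appendix A contains the proof.

### 2.2 The Minimax Rate

Define

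$$\mathcal R(M,N)=\inf_{\text{design},\ \hat b}\ \sup_{b\in\mathcal A}\ \mathbb E_b\|\hat b-b\|_\infty .$$

**Theorem 2.3 (Minimax Rate, Uniformly over All Measures).** *Let $M\to\infty$ and $\log N/\log M\to\gamma\in(0,\infty)$. Then $\mathcal R(M,N)=M^{-s\alpha(\gamma)+o(1)}$, where*

$$\alpha(\gamma)=\min\Big\{\frac1d,\ \max_{k\ge1}\alpha_k(\gamma)\Big\},\qquad \alpha_k(\gamma)=\frac{1+(3-k)\gamma/2}{2s+d+2/k}. \tag{3}$$

*The rate is attained by a non-adaptive design with independent initial positions.*

The lower bound is proved in Appendix B and the upper bound in Appendix C.

Put $\Sigma=2s+d$ and $\gamma_k=4/\big(\Sigma k(k+1)+4(k-1)\big)$. Comparing the lines in (3) gives the following regimes.

| Range of $\gamma$ | $\alpha(\gamma)$ | Effect of more particles |
|---|---|---|
| $[\gamma_k,\gamma_{k-1}]$, $k\ge4$ | $\alpha_k(\gamma)$ | worse rate |
| $[\gamma_3,\gamma_2]$ | $1/(\Sigma+2/3)$ | none |
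| $[\gamma_2,\gamma_1]$ | $(1+\gamma/2)/(\Sigma+1)$ | better rate |
| $[\gamma_1,(2s+2)/d]$ | $(1+\gamma)/(\Sigma+2)$ | better rate |
| $[(2s+2)/d,\infty)$ | $1/d$ | none |

For example, take $s=d=1$. The exponent tends to $1/3$ as $\gamma\downarrow0$ and falls to $3/11$ on $[1/11,2/11]$. It returns to $1/3$ only at $\gamma=2/3$, and saturates at $1$ when $\gamma\ge4$.

**Corollary 2.4 (Optimal Use of Particle Paths).** *As $n\to\infty$,*

$$\min_{MN\le n}\mathcal R(M,N)=n^{-s/(2s+d)+o(1)}.$$

*No allocation $N=M^{\gamma+o(1)}$ with fixed $\gamma>0$ attains this exponent.*

Call a design *$v$-blurred* if every initial position receives an independent $\mathcal N(0,vI)$ perturbation. Sampling from Gaussian mixtures with component variance $v$, as in several experiments of [1], is an example.

**Proposition 2.5 (Smooth Initial Data).** *Fix $v>0$ and let $M,N$ be as in Theorem 2.3. Under any $v$-blurred design, every estimator has worst-case risk at least $c(\log M)^{-s(\lfloor1/\gamma\rfloor+2)/2}$ for large $M$.*

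Both statements are proved at the end of Appendix B.

### 2.3 Experimental Design and Estimator

We first explain the exponent informally. Consider a perturbation of the drift that is a product of $k$ bump statistics of $\mu$, with widths $h_1\le\dots\le h_k$. Its size is $H^s$, where $H=\prod h_a$. An initial feature of width $h$ survives for time $h^2$. After that it is excited only by fluctuations, which costs a factor $1/N$ in information. Times near $h_{j+1}^2$ therefore supply information of order $MNH^{2s+d}h_{j+1}^2N^{-j}$. The hardest perturbation makes these contributions equal.

Accordingly, for $\beta>0$, define an integer $k\ge1$, a scale $H$, and times $t_j$ by

$$\frac{\gamma k(k-1)}4<\beta\le\frac{\gamma k(k+1)}4,\qquad H=M^{-\beta},\qquad t_j=H^{2/k}N^{j-(k-1)/2}. \tag{4}$$

Then $\prod_{j=0}^{k-1}t_j=H^2$, $t_{k-1}\le M^{-c}$ for some $c>0$ and all large $M$, and $t_k\ge M^{-o(1)}$.

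**Test functions.** Fix a smooth even function $\chi:\mathbb R^d\to[0,1]$ that equals $1$ on $|\xi|\le1/2$ and vanishes on $|\xi|\ge1$. Let $V_l$ have Fourier coefficients $\chi(2^{-l}\xi)$, and let $\Gamma_l$ be the grid of mesh $2^{-l-2}$. Set

$$\psi_0=1,\quad \psi_l=V_l-V_{l-1},\quad \psi_{l,y}=\psi_l(\cdot-y),\quad c_{l,y}(\nu)=|\Gamma_l|^{-1}(V_{l+1}*\nu)(y).$$

For $l\ge1$, the spectrum of $\psi_l$ lies in $2^{l-2}\le|\xi|\le2^l$. Exact quadrature of trigonometric polynomials and the decay of $\check\chi$ give

$$\psi_l*\nu=\sum_{y\in\Gamma_l}c_{l,y}(\nu)\psi_{l,y},\qquad \sum_{y\in\Gamma_l}|c_{l,y}(\nu)|\le C\|\nu\|_1. \tag{5}$$

The same identity holds with $V_l$ in place of $\psi_l$. Scaling and vanishing moments give

$$\|\psi_l\|_{L^p}\le C2^{ld(1-1/p)},\quad \|\psi_l\|_{-s}\le C2^{-sl},\quad \|\nu-V_l*\nu\|_{-s}\le C2^{-sl}\|\nu\|_1. \tag{6}$$

**Design.** Fix $0<\beta<\alpha(\gamma)$ and a small $\kappa>0$. Put

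$$\theta=M^{-\kappa},\quad \ell=\lceil\log_2(1/H)\rceil,\quad \lambda_j=\lfloor\tfrac12\log_2(\theta/t_j)\rfloor,\quad \delta=\theta^{-ks/2}H^s.$$

Take $\mathcal Z_m$ from Proposition 2.2 with radius $r/2$ and $\eta=\kappa/(8\beta)$. Split the experiments into $Q=\lceil2s\beta/\kappa\rceil$ equal batches. Divide each batch equally among $m=0,\dots,\ell$, and divide share $m$ equally among the measures $\zeta\in\mathcal Z_m$, rounding down.

An experiment assigned to $\zeta$ contains disjoint groups $G_0,\dots,G_{k-1}$ of $n=\lceil\theta N\rceil$ particles each, started uniformly. The other particles start with law $\zeta$. All initial positions are independent.

**Statistics.** An index $\iota$ consists of:

- an order $0\le j<k$;
- levels $l_0\ge0$ and $l_1,\dots,l_j\ge\lambda_{j-1}$, with $|\mathbf l|:=\sum_a l_a\le\ell$;
- points $y_a\in\Gamma_{l_a}$ and a measure $\zeta\in\mathcal Z_{\ell-|\mathbf l|}$.

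There are at most $M^C$ indices. Write $\psi^a=\psi_{l_a,y_a}$ and

$$\mathcal L_\iota b=D^jb(P_{t_j}\zeta)[\psi^0;\psi^1,\dots,\psi^j]. \tag{7}$$

Given a candidate $\tilde b\in\mathcal A$, an experiment assigned to $\zeta$ provides the statistic

$$Y_\iota(\tilde b)=\frac1{n\theta t_j}\sum_{i\in G_0}\int_{t_j}^{(1+\theta)t_j}W_t\,\psi^0(X^i_t)\big(dX^i_t-\tilde b(X^i_t,\mu^N_t)\,dt\big), \tag{8}$$

where

$$W_t=\prod_{a=1}^j\Big(\frac Nn\sum_{i\in G_a}\psi^a(X^i_t)\Big).$$

It correlates the residual velocity of one group with the density fluctuations of $j$ other groups.

**Estimator.** Choose a finite set $\mathcal A_0\subset\mathcal A$ that is $\delta$-dense for the seminorm $\max_\iota|\mathcal L_\iota\cdot|$. Start from $b_0=0$.

In batch $q$, split the copies of $Y_\iota(b_{q-1})$ into $\lceil\log^2M\rceil$ equal blocks, and let $\hat Y_\iota$ be the coordinatewise median of the block means. Choose

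$$b_q\in\arg\min_{b'\in\mathcal A_0}\ \max_\iota\big|\mathcal L_\iota(b'-b_{q-1})-\hat Y_\iota\big|.$$

The output is $\hat b=b_Q$.

## 3 Consequences for Measure-Valued Neural Networks

We identify $\mathbb T^d$ with $[0,1)^d$ when evaluating networks. Under Assumption 1, polynomial network size does not require the finite-moment hypothesis of [1, Theorem 2.7].

**Theorem 3.1 (Approximation Rate of MVNN for Analytic Drifts).** *For every $\eta>0$ there is a constant $C$ with the following property. For each $b\in\mathcal A$ and $\epsilon\in(0,1/2)$, there are ReLU networks $\varphi_{\rm emb},\varphi_{\rm int}$ with at most $C\epsilon^{-d/s-\eta}$ nonzero weights such that*

$$\sup_{x,\mu}\big|b(x,\mu)-\varphi_{\rm int}(x,\langle\varphi_{\rm emb},\mu\rangle)\big|\le\epsilon.$$

See Appendix D for the proof. Applied to $\hat b$, this shows that an MVNN with $M^{d\alpha(\gamma)+o(1)}\le M^{1+o(1)}$ weights attains the minimax rate.

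A uniform bound also controls forecasts. By (2), $b$ is Lipschitz in $x$ and in $W_1$. Run the true and learned systems with the same initial positions and the same additive noise. Gronwall's inequality gives

$$\max_i|\hat X^i_t-X^i_t|\le te^{Ct}\|\hat b-b\|_\infty.$$

This holds for every initial configuration, every population size, and every noise level, including zero.

## 4 Discussion

Analytic mean-field laws can be recovered at a polynomial rate on all probability measures. Finite-population fluctuations are a source of information in this problem, because they keep exciting fine scales after diffusion has erased the initial data. A larger population gives more velocity measurements but weakens this excitation. Theorem 2.3 gives the exact balance between these effects.

The result identifies the exponent but not the factor $M^{o(1)}$. It assumes a torus, continuous observations, and known class parameters. We make no claim that the estimator is computationally efficient, or that least-squares training attains its rate. The lower bounds concern the worst case over drifts and measures. They are therefore consistent with the accurate forecasts reported in [1] for particular systems and smooth test distributions.

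## Appendix A: Proof of Proposition 2.2

**Lemma A.1.** *Let $S\subset\mathcal P$ be convex, let $0<\epsilon\le1$, and let $F\in\mathcal H_r$ satisfy $|F|\le\epsilon$ on $S$. For $\mu,p_a,q_a\in S$ and complex $z_a$ with $|z_a|\le\rho\le c_j$,*

$$\Big|F\Big(\mu+\sum_{a=1}^jz_a(p_a-q_a)\Big)\Big|\le\epsilon^{1-C_j\sqrt\rho}. \tag{A.1}$$

*Moreover, with $\Lambda=\log^2(e/\epsilon)$ and $|z|\le c_j/\Lambda$,*

$$\big|D^jF(\mu+z(p_0-q_0))[p_1-q_1,\dots,p_j-q_j]\big|\le C_j\Lambda^j\epsilon. \tag{A.2}$$

*The constants depend only on $j$ and $r$.*

*Proof.* Consider

$$g(u)=F\Big(\mu+\frac1{2j}\sum_{a=1}^j\big(u_a(p_a-\mu)+u_{a+j}(q_a-\mu)\big)\Big).$$

It is bounded by $\epsilon$ on $[0,1]^{2j}$. It is holomorphic and bounded by $1$ when each coordinate is at distance less than $r/2$ from $[0,1]$.

Substitute $u_a=(1+w_a)^2/(4w_a)$, which maps the unit circle onto $[0,1]$. Apply the three-circles theorem successively in each variable on $1\le|w_a|\le R$, where $R>1$ depends only on $r$. This gives

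$$|g(u)|\le\epsilon^{\prod_a(1-\log|w_a|/\log R)}.$$

Since $\log|w_a|\le|1+w_a|\le2\sqrt{R|u_a|}$, the choice $u_a=-u_{a+j}=2jz_a$ proves (A.1). For (A.2), use (A.1) with $j+1$ directions and $\rho=c/\Lambda$, and apply Cauchy's formula. ∎

*Proof of Proposition 2.2.* We may assume $\eta<1/2$. In Step 1, constants do not depend on the integer $J$.

**Step 1: A sparse expansion.** Let $\Gamma=\Gamma_{(s+1)J}$. Choose a smooth partition of unity $(\omega_z)_{z\in\Gamma}$, with $\omega_z$ supported within $C2^{-(s+1)J}$ of $z$. For $\mu\in\mathcal P$ put

$$\pi\mu=\sum_z\langle\omega_z,\mu\rangle\delta_z,\qquad \nu=\mu-\pi\mu.$$

Differentiating the kernel gives $\sum_y|c_{J,y}(\delta_x-\delta_z)|\le C2^J|x-z|$. Hence $\sum_y|c_{J,y}(\nu)|\le C2^{-sJ}$. Also $\sum_yc_{J,y}(\nu)=0$, because $\nu$ has mass zero. Define

$$\phi_{J,y}=2^{-sJ}(V_J(\cdot-y)-1),\qquad u_{J,y}(\mu)=2^{sJ}c_{J,y}(\nu).$$

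For $l>J$, define $\phi_{l,y}=\psi_{l,y}$ and $u_{l,y}(\mu)=c_{l,y}(\nu)$. By (5) and (6),

$$\mu=\pi\mu+\sum_{l\ge J}\sum_{y\in\Gamma_l}u_{l,y}(\mu)\phi_{l,y}.$$

Each $\phi_{l,y}$ has mass zero, and

$$\sum_y|u_{l,y}(\mu)|\le C,\qquad \|\phi_{l,y}\|_1\le C,\qquad \|\phi_{l,y}\|_{-s}\le C2^{-sl}.$$

For large $J$, Taylor expansion at $\pi\mu$ gives

$$F(\mu)=\sum_{n\ge0}\ \sum_{l_1,\dots,l_n\ge J}\ \sum_{\mathbf y}T_{\mathbf l,\mathbf y}(\pi\mu)\prod_{a=1}^nu_{l_a,y_a}(\mu), \tag{A.3}$$

where $T_{\mathbf l,\mathbf y}=\frac1{n!}D^nF(\cdot)[\phi_{l_1,y_1},\dots,\phi_{l_n,y_n}]$. By (2), the sum over $\mathbf y$ is bounded by $C^n2^{-s|\mathbf l|}$.

Let $A$ be a large constant, depending only on $d,s,r,\eta$. Choose $J$ so that $A\sum_{l\ge J}2^{-\eta l}\le1/2$. Then

$$\sum_{n\ge0}\ \sum_{l_1,\dots,l_n\ge J}A^n2^{-\eta|\mathbf l|}\le2. \tag{A.4}$$

Thus the terms of (A.3) with $|\mathbf l|>m$ contribute at most $2\cdot2^{-(s-\eta)m}$.

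**Step 2: The set $\mathcal Z_m$.** For each remaining term with $n\ge1$, and each $\sigma\in\{\pm1\}^n$, write

$$\frac1n\sum_a\sigma_a\phi_{l_a,y_a}=\vartheta(p-q),\qquad p,q\in\mathcal P,\quad 0\le\vartheta\le C.$$

Form the convex hull $S$ of $p$, $q$ and $\{\delta_z:z\in\Gamma\}$. For $n=0$, use the hull of the $\delta_z$ alone. If $A\ge2\cdot4^d$, then (A.4) bounds the number of these sets by $2\cdot2^{(d+\eta)m}$.

Each set has at most $|\Gamma|+2$ generators. Choose in each a net whose vectors of convex weights have $\ell^1$ mesh $c(m+1)^{-2}$. The union $\mathcal Z_m$ of these nets has at most $C2^{(d+2\eta)m}$ elements.

Put $\epsilon=\max\{2^{-sm},\max_S\sup_S|F|\}$. By (A.2), on each $S$ the function $F$ is $C\epsilon(m+1)^2$-Lipschitz in the convex weights. For small $c$, it follows that

$$\epsilon\le2\max_{\mathcal Z_m}|F|+2^{-sm}.$$

**Step 3: The retained terms.** Every $S$ contains $\pi\mu$. With $\rho=c\eta^2$, (A.1) gives $|F(\pi\mu+z(p-q))|\le\epsilon^{1-\eta}$ for $|z|\le\rho$. A symmetric $n$-linear form $B$ satisfies the polarization identity

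$$B[\phi_1,\dots,\phi_n]=\frac{n^n}{n!}\,\mathbb E_\sigma\Big[\sigma_1\cdots\sigma_n\,B\Big[\Big(\frac1n\sum_a\sigma_a\phi_a\Big)^{\otimes n}\Big]\Big].$$

Together with Cauchy's formula, this yields $|T_{\mathbf l,\mathbf y}(\pi\mu)|\le(C/\rho)^n\epsilon^{1-\eta}$, with $C$ independent of $J$. For $A$ large enough, (A.4) bounds the sum of the retained terms by

$$2\cdot2^{\eta m}\epsilon^{1-\eta}\le2\cdot2^{(s+1)\eta m}\epsilon.$$

Adding the tail and renaming $\eta$ proves the proposition. ∎

## Appendix B: Proof of the Lower Bound in Theorem 2.3

Let $\mathbb P_b$ denote the law of all observations, and let $\mathbf e$ be the first coordinate vector. Every design is $0$-blurred.

**Lemma B.1.** *Fix $k\ge1$. For any $v$-blurred design and any sufficiently small widths $h_a=2^{-l_a}$, $1\le a\le k$, there is $b_*\in\mathcal A$ with $\|b_*\|_\infty\ge c\prod_ah_a^s$ and*

$$\mathrm{KL}(\mathbb P_0\|\mathbb P_{b_*})\le CMN\prod_ah_a^{2s+d}\int_0^1\prod_a\Big(e^{-(t+v)/h_a^2}+\frac1N\Big)dt. \tag{B.1}$$

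*Proof.* The functions $g_a=h_a^{s+d}\psi_{l_a}$ satisfy

$$\|g_a\|_{C^s}\le C,\qquad g_a(0)\ge ch_a^s,\qquad \|g_a\|_{L^2}^2\le Ch_a^{2s+d}.$$

For a small constant $c_0$, the drifts

$$b_{\mathbf y}(x,\mu)=c_0\,\mathbf e\prod_{a=1}^k\langle g_a(\cdot-y_a),\mu\rangle,\qquad \mathbf y\in(\mathbb T^d)^k,$$

belong to $\mathcal A$. On mixtures of the $\delta_{y_a}$, factor $a$ is a linear form in the weights with one coefficient at least $ch_a^s$. A product of nonzero linear forms cannot vanish on the whole simplex. Compactness of the set of normalized forms therefore gives $\|b_{\mathbf y}\|_\infty\ge c\prod_ah_a^s$, uniformly in $\mathbf y$.

Girsanov's theorem and the chain rule give

$$\mathrm{KL}(\mathbb P_0\|\mathbb P_{b_{\mathbf y}})=\frac N2\sum_{m=1}^M\int_0^1\mathbb E_0|b_{\mathbf y}(\mu^N_{t,m})|^2dt.$$

The law $\mathbb P_0$ does not depend on $\mathbf y$, even for an adaptive design. By Parseval's identity,

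$$\int|b_{\mathbf y}(\mu)|^2d\mathbf y=c_0^2\prod_a\sum_\xi|\hat g_a(\xi)|^2|\hat\mu(\xi)|^2.$$

Condition on the unblurred initial configuration of an experiment. On the spectrum of $g_a$, the coefficient $\hat\mu^N_t(\xi)$ is an average of independent variables of modulus one. Their means have modulus at most $e^{-(t+v)/h_a^2}$. By Hoeffding's inequality,

$$\|\hat\mu^N_t(\xi)\|_{L^{2k}}^2\le C\big(e^{-(t+v)/h_a^2}+1/N\big).$$

Hölder's and Minkowski's inequalities now prove (B.1) on average over $\mathbf y$, and hence for some $\mathbf y$. ∎

If the divergence in (B.1) is at most $1/2$, Le Cam's two-point argument bounds the risk below by $c\prod_ah_a^s$.

**The bound $\max_k\alpha_k$.** Let $\beta>\max_i\alpha_i(\gamma)$, use (4), and choose $h_a^2\asymp t_{a-1}$. Expand the product in (B.1) with $v=0$. A term whose first exponential factor has index $a$ integrates to at most $N^{1-a}h_a^2\le Ct_0$. The term with no exponential equals $N^{-k}=t_0/t_k\le t_0M^{o(1)}$. Therefore

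$$\mathrm{KL}\le MNH^{2s+d}t_0M^{o(1)}=M^{1+(3-k)\gamma/2-(2s+d+2/k)\beta+o(1)}\to0.$$

Thus $\mathcal R(M,N)\ge cM^{-s\beta}$.

**The bound $1/d$.** Let $\beta>1/d$ and $h=M^{-\beta}$. The real trigonometric polynomials with spectrum in $1/h\le|\xi|\le2/h$ form a space of dimension at least $ch^{-d}$. By volume comparison, its uniform-norm ball of radius $c_0h^s$ contains a $c_0h^s/2$-separated set $\mathcal G$ with $\log|\mathcal G|\ge ch^{-d}$. For small $c_0$, Bernstein's inequality shows that $b_g=\langle g,\mu\rangle\mathbf e$ belongs to $\mathcal A$. Also $\|b_g-b_{g'}\|_\infty=\|g-g'\|_\infty$.

We show that one experiment carries only $M^{o(1)}$ information about $g$. Fix its initial positions $x^i$, and write $\mathbb P_g$ for its law. Then $X^i_t=x^i+B^i_t+A_t\mathbf e$, where

$$A_t'=\frac1N\sum_ig(x^i+B^i_t+A_t\mathbf e).$$

Let $a_g$ solve $a_g'=F(t,a_g)$ with $a_g(0)=0$, where $F(t,z)=N^{-1}\sum_iP_tg(x^i+z\mathbf e)$. Since $g$ is $C$-Lipschitz, independence of the $B^i$ and Gronwall's inequality give

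$$\mathbb E\int_0^1|A'-a_g'|^2dt\le C/N.$$

If $\mathbb Q_w$ is the law with deterministic drift $w(t)\mathbf e$, it follows that

$$\mathrm{KL}(\mathbb P_g\|\mathbb Q_w)\le C+N\|a_g'-w\|_{L^2}^2. \tag{B.2}$$

For $t\ge h^2\log^2M$ and large $M$, the spectral restriction gives $|a_g'(t)|\le N^{-1/2}$. For earlier times, rescale by $\tilde a(u)=a_g(h^2u)/h$ and $\tilde F(u,z)=F(h^2u,hz)$. Then $\tilde a'=h\tilde F(u,\tilde a)$. Bernstein's inequality bounds each derivative of $\tilde F$ uniformly. Hence $u\mapsto a_g'(h^2u)$ has $C^p$ norm at most $C_p$, for every $p$.

A $C^p$ ball on a unit interval has uniform $\epsilon$-entropy $O(\epsilon^{-1/p})$ [18]. The functions $a_g'$ therefore have an $N^{-1/2}$-net of log-cardinality at most $C_pN^{1/(2p)}\log^2M$. Since $p$ is arbitrary, this is $M^{o(1)}$.

Let $\bar{\mathbb Q}$ be the uniform mixture of the laws $\mathbb Q_w$ over this net. By (B.2), $\mathrm{KL}(\mathbb P_g\|\bar{\mathbb Q})\le M^{o(1)}$, uniformly in $g$ and the initial positions. This bounds the mutual information of one experiment under any prior, including the posterior from earlier experiments. The total information is thus $M^{1+o(1)}=o(\log|\mathcal G|)$. Fano's inequality gives $\mathcal R(M,N)\ge cM^{-s\beta}$.

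Every $\beta>\alpha(\gamma)$ is covered by one of the two cases, which proves the lower bound. ∎

*Proof of Corollary 2.4.* With $k=1$, (B.1) is at most $CMNh_1^{2s+d}$, which gives the lower bound. The upper bound follows from Theorem 2.3 by letting $\gamma\downarrow0$. Finally, (3) gives $\alpha(\gamma)/(1+\gamma)<1/(2s+d)$ for $\gamma>0$. ∎

*Proof of Proposition 2.5.* Take $k=\lfloor1/\gamma\rfloor+2$. Choose equal widths $h\asymp(\log N)^{-1/2}$ with $e^{-v/h^2}\le1/N$. Then (B.1) is at most $CMN^{1-k}\to0$. ∎

## Appendix C: Proof of the Upper Bound in Theorem 2.3

We use the notation of Section 2.3, with $M$ large. The inequality $\beta<\alpha_i(\gamma)$ is equivalent to

$$1+\gamma-(2s+d)\beta>2\beta/i+\gamma(i-1)/2.$$

The integer $k$ in (4) minimizes the right side. Hence $\beta<\alpha_k(\gamma)$. For sufficiently small $\kappa$, we have $\delta\le1$ and, for $0\le j<k$,

$$t_j\le\theta^4,\qquad N\ge\theta^{-3},\qquad \frac{N^{j-1}}{MH^dt_j}\le\theta^{k+2}H^{2s},\qquad \frac{N^j}{MH^d}\le\theta^{k+4}. \tag{C.1}$$

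The third inequality follows from $\beta<\alpha_k(\gamma)$. When $k=1$, the fourth follows from $\beta<1/d$. When $k\ge2$, it follows from the first and third, because $\gamma<2\beta$ implies $NH^{2s}\le1$.

We write $A\lesssim B$ for $A\le M^{o(1)}B$, uniformly in drifts, indices and times. A quantity is *negligible* if it is $O(M^{-p})$ for every $p$. We write $\xi=O_*(A)$ if $\|\xi\|_{L^p}\lesssim A$ for every finite $p$.

Suppose $f\in\mathcal A-\mathcal A$ and $\|f\|_\infty\le\epsilon$, where $\delta\le\epsilon\le C$. Applying (A.2) with $S=\mathcal P$ gives

$$|D^jf(\mu+\nu)[\delta_x;\nu_1,\dots,\nu_j]|\lesssim\epsilon\prod_a\|\nu_a\|_1. \tag{C.2}$$

Here $j\le k+1$, $\mu\in\mathcal P$, the measures $\nu,\nu_a$ are real with mass zero, and $\|\nu\|_1\le C\theta$.

### C.1 The functionals determine the drift

**Lemma C.1.** *For $f\in\mathcal A-\mathcal A$,*

$$\|f\|_\infty\le\theta^{-1/4}\Big(\max_\iota|\mathcal L_\iota f|+\delta\Big).$$

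*Proof.* Fix $x$ and $\mu$. Put $F=f(x,\cdot)$ and $\epsilon=\max\{\|f\|_\infty,\delta\}$. For $0\le j<k$, define

$$e_j=V_{\lambda_j}*(\mu-P_{t_j}\mu)-(\mu-P_{t_j}\mu).$$

Then $\|e_j\|_1\le C$, $\|e_j\|_{-s}\le C2^{-s\lambda_j}$, and $\psi_l*e_j=0$ for $l<\lambda_j$. Since $\|\Delta V_l\|_1\le C4^l$,

$$\|\mu+e_j-P_{t_j}\mu\|_1\le C4^{\lambda_j}t_j\le C\theta. \tag{C.3}$$

Call a tuple $\mathbf v=(v_1,\dots,v_j)$ *admissible* if $v_a\in\{e_0,\dots,e_{a-1}\}$ for every $a$. The empty tuple is admissible. Appending copies of $e_j$ to an admissible tuple of length $j$ preserves admissibility. Since the $\lambda_j$ decrease, an admissible tuple of length $k$ satisfies

$$\prod_a\|v_a\|_{-s}\le C\prod_{j<k}2^{-s\lambda_j}\le C\delta.$$

For admissible $\mathbf v$ of length $j<k$, Taylor's formula and (2) therefore give

$$D^jF(\mu+e_j)[\mathbf v]=\sum_{i=0}^{k-1-j}\frac1{i!}D^{j+i}F(\mu)[\mathbf v,e_j^{\otimes i}]+O(\delta).$$

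Solve for the term $i=0$ and induct downward from $j=k-1$ to $j=0$. Then use (C.2) and (C.3) to move the base points. We obtain

$$|f(x,\mu)|\lesssim\max_{j<k,\ \mathbf v\text{ admissible}}\big|D^jf(P_{t_j}\mu)[\delta_x;\mathbf v]\big|+\theta\epsilon+\delta. \tag{C.4}$$

Expand $\delta_x$ and each $v_a$ using (5). The $v_a$ involve only levels $l_a\ge\lambda_{j-1}$. Each derivative in (C.4) is thus bounded by $C\sum_{\mathbf l}\max_{\mathbf y}|F_{\mathbf l,\mathbf y}(\mu)|$, where

$$F_{\mathbf l,\mathbf y}(\mu)=D^jf(P_{t_j}\mu)[\psi_{l_0,y_0};\psi_{l_1,y_1},\dots,\psi_{l_j,y_j}].$$

The heat semigroup preserves $\mathcal P$ and contracts $\|\cdot\|_{-s}$. Hence $F_{\mathbf l,\mathbf y}$ is holomorphic and bounded by $C2^{-s|\mathbf l|}$ on $\mathcal U_{r/2}$. The levels with $|\mathbf l|>\ell$ contribute at most $C\ell^k2^{-s\ell}$. For the other levels, Proposition 2.2 with $m=\ell-|\mathbf l|$ gives

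$$\sup_{\mathcal P}|F_{\mathbf l,\mathbf y}|\le C2^{\eta\ell}\Big(\max_\iota|\mathcal L_\iota f|+2^{-s\ell}\Big).$$

There are at most $(\ell+1)^k$ such $\mathbf l$, and $2^{\eta\ell}\asymp\theta^{-1/8}$. Take the supremum in (C.4) and absorb the term $\theta\epsilon$. ∎

### C.2 The fluctuations estimate the functionals

**Lemma C.2.** *Let $b$ be the true drift, fix $\tilde b\in\mathcal A$, and put $f=b-\tilde b$. If $\|f\|_\infty\le\epsilon$ and $\delta\le\epsilon\le C$, then*

$$|\mathbb EY_\iota(\tilde b)-\mathcal L_\iota f|\lesssim\theta\epsilon,\qquad \mathbb E|Y_\iota(\tilde b)|^2\lesssim\theta^{-k-1}N^j2^{d|\mathbf l|}\Big(\frac1{Nt_j}+\epsilon^2\Big).$$

*Proof.* We use two elementary facts.

1. Changing the drifts of $m$ particles by bounded adapted amounts for time $t$ produces a Girsanov density $Z$ with $\|Z\|_{L^p}\le e^{C_pmt}$. If $mt\le1$, the Burkholder–Davis–Gundy inequality also gives $\|Z-1\|_{L^p}\le C_p\sqrt{mt}$.
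2. Suppose $|U|\le M^C$, $\mathbb E|U|\lesssim B$ with $B\ge M^{-C}$, and $\xi=O_*(A)$. Then $\mathbb E|U\xi|\lesssim AB$, by Hölder's inequality with an arbitrarily large exponent on $\xi$.

Tag one particle in each of $G_0,\dots,G_j$, and label these particles $0,\dots,j$. Fix $t\in[t_j,(1+\theta)t_j]$, and put $\Psi=\prod_{a=0}^j\psi^a(X^a_t)$. By exchangeability within the groups, $\mathbb EY_\iota$ is the time average of

$$I_t=N^j\,\mathbb E[\Psi f(X^0_t,\mu^N_t)].$$

Set $\tau=t_j/(N\theta^2)$. Then $\tau<t$ and $N\tau\le\theta^2$. For $a\ge1$ we have $4^{l_a}\tau\ge1/(4\theta)$, so

$$\|P_\tau\psi^a\|_\infty\le C2^{d\ell}e^{-1/(4\theta)}\quad\text{is negligible.} \tag{C.5}$$

Let $\mathbb Q$ be the law that follows (1) until time $t-\tau$ and has zero drift afterward. If we also remove the earlier drifts of the tagged particles, their positions become independent and uniform. Facts 1 and 2, together with (6), give

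$$\mathbb E_{\mathbb Q}|\Psi|\lesssim1,\qquad \mathbb E_{\mathbb Q}\Psi^2\lesssim2^{d|\mathbf l|}, \tag{C.6}$$

and, for bounded measurable $K$,

$$\mathbb E_{\mathbb Q}[\Psi K(X^0_t,\dots,X^j_t)]=\int K(\mathbf z)\prod_a\psi^a(z_a)\,d\mathbf z+O_*(\sqrt t\,\|K\|_\infty). \tag{C.7}$$

**Step 1: Freezing tagged particles.** Write $x^a=X^a_{t-\tau}$. For $u\in[0,1]^j$ and $v\in[t-\tau,t]$, define the probability measure

$$\mu^u_v=\mu^N_v-\frac1N\sum_{a=1}^j(1-u_a)(\delta_{X^a_v}-\delta_{x^a}).$$

Define the drifts

$$b^{u,i}_v=\begin{cases}u_i\,b(X^i_v,\mu^u_v)+(1-u_i)\,b(x^i,\mu^u_v),&1\le i\le j,\\ b(X^i_v,\mu^u_v),&\text{otherwise.}\end{cases}$$

Finally, put

$$Z^u=\exp\Big(\sum_i\int_{t-\tau}^tb^{u,i}_v\cdot dX^i_v-\frac12\sum_i\int_{t-\tau}^t|b^{u,i}_v|^2dv\Big),$$

$$\Phi(u)=N^j\,\mathbb E_{\mathbb Q}[\Psi f(X^0_t,\mu^u_t)Z^u].$$

Girsanov's theorem gives $\Phi(1,\dots,1)=I_t$.

If $u_a=0$, neither $\mu^u$ nor any drift $b^{u,i}$ depends on the increments of particle $a$ after $t-\tau$. Condition on the past at $t-\tau$ and on all other increments. By the Cameron–Martin formula, integrating out particle $a$ produces the factor

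$$P_\tau\psi^a\Big(x^a+\int_{t-\tau}^tb^{u,a}_v\,dv\Big).$$

The remaining exponential has mean one, so (C.5) shows that $\Phi(u)$ is negligible. Therefore

$$I_t=\int_{[0,1]^j}\partial_1\cdots\partial_j\Phi(u)\,du+\text{negligible}. \tag{C.8}$$

Differentiation is justified in every $L^p$, since all $u$-derivatives of the drifts have deterministic bounds. For $j=0$, (C.8) just says $I_t=\Phi$.

**Step 2: Derivatives of the likelihood.** Let $\varrho$ be the largest displacement of a tagged particle during $[t-\tau,t]$, truncated at $1$. Under $\mathbb Q$, $\varrho=O_*(\sqrt\tau)$.

For nonempty $S\subset\{1,\dots,j\}$, write $\partial_S=\prod_{a\in S}\partial_{u_a}$. Because $s\ge1$, we have $\|\delta_{X^a_v}-\delta_{x^a}\|_{-s}\le C\varrho$. Hence (2) gives

$$|\partial_Sb^{u,i}|\le C\varrho N^{-|S|}\quad(i\notin S),\qquad |\partial_Sb^{u,i}|\le C\varrho N^{1-|S|}\quad(i\in S).$$

Summing and using the product rule,

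$$\sum_i|\partial_Sb^{u,i}|\le C\varrho N^{1-|S|},\qquad \sum_i\big|\partial_S|b^{u,i}|^2\big|\le CN^{1-|S|}.$$

The Burkholder–Davis–Gundy inequality yields $\partial_S\log Z^u=O_*(\tau N^{1-|S|})$. Since $N\tau\le\theta^2$, Fact 1 and the chain rule give

$$Z^u=1+O_*(\theta),\qquad \partial_SZ^u=O_*(\theta^2N^{-|S|}).$$

Also $|\partial_Sf(X^0_t,\mu^u_t)|\lesssim\epsilon N^{-|S|}$ by (C.2). The product rule, Fact 2 and (C.6) now give

$$\partial_1\cdots\partial_j\Phi(u)=\mathbb E_{\mathbb Q}\Big[\Psi\,D^jf(\mu^u_t)\big[\delta_{X^0_t};\delta_{X^1_t}-\delta_{x^1},\dots,\delta_{X^j_t}-\delta_{x^j}\big]\Big]+O_*(\theta\epsilon). \tag{C.9}$$

**Step 3: Replacing the empirical measure.** Put $\bar\mu=P_{t_j}\zeta$. For fixed points $z_0,z_a,z_a'$, let

$$F(\mu)=D^jf(\mu)[\delta_{z_0};\delta_{z_1}-\delta_{z_1'},\dots,\delta_{z_j}-\delta_{z_j'}].$$

By (C.2), there is $A$ with $\epsilon\le A\lesssim\epsilon$ that bounds the first two derivatives of $F$ on $\mathcal P$, in mass-zero directions of unit total variation.

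Consider first the system with zero drift from time $0$. Its particles are independent. Starting from $\mathbb E\mu^N_t$, replace the laws of the particles by their point masses, one at a time. Taylor's formula expresses $F(\mu^N_t)-F(\mathbb E\mu^N_t)$ as a martingale with $N$ increments bounded by $2A/N$, plus a remainder bounded by $2A/N$.

Moreover $\|\mathbb E\mu^N_t-\bar\mu\|_1\le C\theta$. Indeed, the groups contain a fraction $O(\theta)$ of the particles, and $\|P_t\zeta-P_{t_j}\zeta\|_1\le C(t-t_j)/t_j$. Azuma's inequality gives

$$|F(\mu^N_t)-F(\bar\mu)|\le CA\theta \tag{C.10}$$

outside an event of probability at most $Ce^{-cN\theta^2}$.

By Fact 1 and Cauchy–Schwarz, this event has $\mathbb Q$-probability at most $Ce^{CNt-cN\theta^2/2}$. This is negligible by (C.1). By (2), $F$ is $C$-Lipschitz in the points $z_0,z_a,z_a'$. A union bound over a grid of mesh $\theta\delta$ therefore makes (C.10) hold simultaneously for all points.

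Since $\|\mu^u_t-\mu^N_t\|_1\le2k/N$, we may replace $\mu^u_t$ by $\bar\mu$ in (C.9), at a cost of $O_*(\theta\epsilon)$.

**Step 4: The mean.** In the resulting expression, replace each $\delta_{x^a}$ by the uniform measure $1$, one at a time. In each difference, $X^a_t$ appears only through $\psi^a(X^a_t)$. Its expectation is therefore negligible by (C.5).

Now apply (C.7) with

$$K(\mathbf z)=D^jf(\bar\mu)[\delta_{z_0};\delta_{z_1}-1,\dots,\delta_{z_j}-1],\qquad \|K\|_\infty\lesssim\epsilon.$$

Since $\int\psi^a=0$ for $a\ge1$, the integral in (C.7) equals $\mathcal L_\iota f$. By (C.8), $I_t=\mathcal L_\iota f+O_*(\theta\epsilon)$. This proves the first assertion.

**Step 5: The second moment.** Under $\mathbb Q$, the particles are conditionally independent given the past at $t-\tau$. When $W_t^2$ is expanded, any term containing two distinct particles from the same group has negligible conditional expectation, by (C.5). Thus

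$$\mathbb E_{\mathbb Q}[W_t^2\psi^0(X^0_t)^2]=(N^2/n)^j\,\mathbb E_{\mathbb Q}\Psi^2+\text{negligible}\lesssim(N/\theta)^j2^{d|\mathbf l|}=:\Xi.$$

Since $Z^{(1,\dots,1)}=O_*(1)$, Fact 2 gives the same bound under the true law. By Itô's isometry, the martingale part of (8) has second moment $\lesssim\Xi/(n\theta t_j)$. By Cauchy–Schwarz, its drift part has second moment $\lesssim\epsilon^2\Xi$. The second assertion follows because $j+2\le k+1$. ∎

### C.3 Completion of the proof

By the cardinality bound in Proposition 2.2, each batch supplies at least

$$R_\iota=\theta MH^d2^{d|\mathbf l|}\ge\theta^{-1}$$

independent copies of $Y_\iota$. Condition on the earlier batches, and suppose $\|b-b_{q-1}\|_\infty\le\epsilon_{q-1}$, where $\delta\le\epsilon_{q-1}\le C$. Lemma C.2 and (C.1) give

$$\mathbb E|Y_\iota|^2/R_\iota\lesssim H^{2s}+\theta^2\epsilon_{q-1}^2.$$

Apply Chebyshev's inequality to each block and Hoeffding's inequality to the number of inaccurate blocks. This gives the usual median-of-means bound

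$$|\hat Y_\iota-\mathbb EY_\iota|\le C\log M\,\big(\mathbb E|Y_\iota|^2/R_\iota\big)^{1/2},$$

with failure probability at most $Ce^{-c\log^2M}$. After a union bound over $\iota$, we have, outside an event of negligible probability,

$$\max_\iota|\hat Y_\iota-\mathcal L_\iota(b-b_{q-1})|\lesssim\delta+\theta\epsilon_{q-1}.$$

The definition of $b_q$ gives the same bound for $\max_\iota|\mathcal L_\iota(b_q-b)|$. By Lemma C.1,

$$\|b_q-b\|_\infty\le\epsilon_q:=\theta^{-1/2}\delta+\theta^{1/2}\epsilon_{q-1}.$$

Start with $\epsilon_0=1+\sqrt d\,L$. Since $\theta^{Q/2}\le H^s$, we obtain $\epsilon_Q\le C\theta^{-1/2}\delta$. The loss is bounded on the exceptional events, so

$$\sup_{b\in\mathcal A}\mathbb E_b\|\hat b-b\|_\infty\le CM^{-s\beta+\kappa(ks+1)/2}.$$

Letting $\kappa\downarrow0$ and then $\beta\uparrow\alpha(\gamma)$ proves the upper bound. ∎

## Appendix D: Proof of Theorem 3.1

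By (5),

$$b(x,\mu)=\sum_{l,y}c_{l,y}(\delta_x)\int b(z,\mu)\psi_{l,y}(z)\,dz.$$

Each coordinate of the integral belongs to $C2^{-sl}\mathcal H_r$. Fix an integer $\ell\ge1$ and a small $\eta'>0$. Discard the levels $l>\ell$. At each remaining level, use (A.3) with parameter $\eta'$, truncated at $|\mathbf l|\le\ell-l$.

By (A.4), the error is at most $C\ell2^{-(s-\eta')\ell}$, and at most $C\ell2^{(d+\eta')\ell}$ terms remain. Each term is a product of at most $\ell+2$ uniformly bounded factors of the following kinds.

- The function $x\mapsto c_{l,y}(\delta_x)$ is the periodization of a translated and rescaled fixed Schwartz function.
- The functional $u_{l,y}(\mu)$ is a linear combination, with bounded coefficients, of $\int c_{l,y}(\delta_x)\mu(dx)$ and the fixed number of moments $\langle\omega_z,\mu\rangle$.
- The coefficient $T_{\mathbf l,\mathbf y}(\pi\mu)$ is a function of those moments. By (2) and (A.4), its derivatives of each order are bounded on a fixed neighborhood of the simplex, uniformly in $\mathbf l$ and $\mathbf y$.

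We use two results from [19, Theorem 1 and Proposition 3]. A function with $p$ bounded derivatives on a cube of fixed dimension $d'$ has a ReLU approximation of accuracy $\epsilon'$ with $O(\epsilon'^{-d'/p}\log(1/\epsilon'))$ weights and depth $O(\log(1/\epsilon'))$. Multiplication on $[-B,B]^2$ has such an approximation with $O(\log(B/\epsilon'))$ weights.

Take $\epsilon'=2^{-A\ell}$, with a fixed $A$ large enough to absorb the number of terms and the error amplification $C^\ell$ in each product. For this accuracy, the Schwartz function can be truncated at radius $C2^{\eta'\ell}$. Choosing $p$ large, each $\omega_z$ and each function in the list can then be approximated with $C2^{C_d\eta'\ell}$ weights, where $C_d$ depends only on $d$. Forming products and aligning depths cost a factor polynomial in $\ell$.

Put the approximations of $\omega_z$ and $c_{l,y}(\delta_\cdot)$ that are integrated against $\mu$ in $\varphi_{\rm emb}$. Integration against a probability measure does not increase their errors. Put all remaining operations in $\varphi_{\rm int}$.

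The resulting MVNN has error at most $C2^{-(s-2\eta')\ell}$ and at most $C2^{(d+(C_d+2)\eta')\ell}$ weights. Choosing $\eta'$ small in terms of $\eta$, and then $\ell$ in terms of $\epsilon$, proves the theorem. ∎
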